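# A Short Consistency Proof for Hybrid Learning of Gaussian I-maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schulte, Frigo and Greiner proposed IGES, a greedy equivalence search constrained by independence tests, and outlined a proof that it returns an I-map of a linear Gaussian target in the large-sample limit. We give a short, complete proof whose one substantive step is a cancellation in the chain rule. It assumes a nonsingular target, a test that eventually rejects every false hypothesis, and a score that eventually ranks I-maps above all other graphs. Faithfulness, decomposability and the absence of false rejections are not needed. The proof covers IGES with or without pruning, where the pruned graph is tested like any other. It uses the spousal test displayed in the original paper, which in a DAG conditions on the parents of one node. The original wording allows other readings, and we show by example that under some of them the result is false.

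## 1 Introduction

A Bayes net structure is an I-map of a distribution if every independence that it entails is true. Returning an I-map in the large-sample limit is a basic correctness requirement for a structure learner. Greedy Equivalence Search (GES) meets it by adding edges for as long as a score improves [2]. The hybrid algorithm IGES of Schulte, Frigo and Greiner [9] adds an edge only to account for a dependency found by a statistical test. Their main theoretical result, Proposition 1 of [9], says that IGES also meets the requirement. This paper gives an elementary proof.

**Motivation.** IGES tests only a few of the independencies that its current graph entails, so the difficulty is to show that these few imply the rest. The outline in [9] has four ingredients: an adaptation of the correctness proof for Grow-Shrink [5], an unproved claim that any remaining error is a wrongly oriented triple, an argument from decomposability of the score, and the correctness theory of GES. The proof below needs none of them.

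**Overview of the Proof.** Visit the nodes in reverse topological order. The density of a node given its predecessors is proportional to its density given all other nodes, divided by the factors of its children. By the Markov blanket tests, this quotient involves only the node and its blanket. The only predecessors in the blanket are parents and spouses, and the spousal tests eliminate the spouses. So the target factorizes according to the graph.

Section 2 fixes notation. Section 3 describes the algorithm and contains the whole proof. Section 4, on which the proof does not depend, examines ambiguities in the description of IGES.

**Contributions.** (1) A self-contained consistency proof for IGES as specified in Section 3, for nonsingular Gaussian targets. In the limit, the test need only reject false hypotheses and the score need only prefer I-maps to other graphs. (2) A short derivation, from the same argument, of the hard direction of a theorem of Nandy, Hauser and Maathuis [6]. (3) Counterexamples for certain other readings of the spousal test and of score consistency.

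**Related Work.** *Score-based Methods.* Chickering [2] proved the consistency of GES, and Chickering and Meek [3] showed that the composition property suffices for reaching an I-map. Our two-phase plan, the use of composition and the treatment of the shrink phase come from these papers. Their growth argument does not apply to IGES, because it requires that every score-improving edge be available.

*Hybrid Methods.* The closest result is the characterization of I-maps in [6, Th. 4.1]. For a faithful target it could replace our Lemma 2, and this is the shortest earlier route to a full proof that we know. Its authors describe the proof of the required direction as "rather involved" and give it in a supplement. We obtain that direction as Corollary 3.

*Factorization.* Our cancellation runs backwards Pearl's formula for the distribution of a node given all others [8, Ch. 4.4.3]. Removing variables from last to first also underlies the classical link between recursive regressions and triangular factors of the concentration matrix [11].

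## 2 Basic Definitions

The **target** $\rho$ is the density of a linear Gaussian Bayes net on a set $\mathbf V$ of $n$ variables, with positive error variances. Thus $\rho$ is a nonsingular Gaussian, and all its conditional densities are positive and continuous. The data are $m$ independent draws from $\rho$.

Let $H$ be a directed acyclic graph (DAG) on $\mathbf V$. We write $Pa_H(X)$ for the parents of $X$. A **proper spouse** of $X$ is a node that shares a child with $X$ and is not adjacent to $X$. The **Markov blanket** $MB_H(X)$ consists of the parents, children and proper spouses of $X$.

The DAG $H$ **entails** $X \perp\!\!\!\perp Y \mid \mathbf S$ if $\mathbf S$ d-separates $X$ and $Y$. Otherwise it **covers** the corresponding dependency. It is an **I-map** of $\rho$ if all independencies that it entails hold in $\rho$. If no others hold, $\rho$ is **faithful** to $H$. The **pattern** of $H$ records its adjacencies and unshielded colliders. DAGs with the same pattern entail the same independencies, so these terms apply to patterns too.

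We use three textbook facts [4, 8].

- **(F1)** $H$ entails $X \perp\!\!\!\perp Y \mid MB_H(X)$ for each $Y\notin MB_H(X)\cup\{X\}$. It entails $X \perp\!\!\!\perp Y \mid Pa_H(X)$ for each nondescendant $Y$ of $X$ that is not a parent.
- **(F2)** If $\rho$ is the product of the conditional densities of the nodes given their parents in $H$, then $H$ is an I-map of $\rho$.
- **(F3)** *Composition.* If $X \perp\!\!\!\perp Y \mid \mathbf S$ holds in $\rho$ for each $Y\in\mathbf T$, then $X \perp\!\!\!\perp \mathbf T \mid \mathbf S$. Indeed, given $\mathbf S$, the variable $X$ and the vector $\mathbf T$ are jointly Gaussian and uncorrelated.

## 3 The Algorithm and Its Consistency

### 3.1 Use of Statistical Tests

For a DAG $H$, the hypotheses displayed in [9, Sec. 3.1] are the following, for distinct nodes $X,Y$.

1. *Blanket hypotheses:* $X \perp\!\!\!\perp Y \mid MB_H(X)$ for $Y\notin MB_H(X)$.
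2. *Spousal hypotheses:* $X \perp\!\!\!\perp Y \mid NC_H(X)$ for $Y\in MB_H(X)\setminus NC_H(X)$.

Here $NC_H(X)$ is the set of neighbors of $X$ that are not its children, so $NC_H(X)=Pa_H(X)$. We will need the second family only for proper spouses $Y$. The prose of [9] defines a two-argument set $NC_H(X,Y)$, which is discussed in Section 4.2.

To **test a pattern** is to test these hypotheses for an arbitrary DAG with that pattern. Each rejection is stored permanently as a dependency in a cache $\mathcal D$.

### 3.2 The Search Algorithm

The upper neighbors of a pattern $\pi$ are the patterns of the DAGs obtained by adding one edge to some DAG with pattern $\pi$. The lower neighbors are obtained by deleting one edge [2]. IGES starts from the empty pattern and runs two phases.

*Growth.* Test the current pattern. Among the upper neighbors that cover a strictly larger subset of $\mathcal D$, move to one with the highest score. Repeat until there is no such neighbor.

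*Shrink.* Among the lower neighbors that raise the score and still cover the currently covered part of $\mathcal D$, move to one with the highest score. Repeat until there is no such neighbor.

With SIN testing, the algorithm then prunes each adjacency $X - Y$ for which $X \perp\!\!\!\perp Y$ or $X \perp\!\!\!\perp Y\mid \mathbf V\setminus\{X,Y\}$ is not rejected, and runs the two phases once more. The pruned pattern is tested too, following the rule in [9, Sec. 3.1] that each newly adopted graph is tested.

### 3.3 Analysis of the Search

Consider two conditions on a sample.

- **(T)** The test rejects every hypothesis $X \perp\!\!\!\perp Y\mid\mathbf S$ that is false in $\rho$.
- **(S)** Every I-map of $\rho$ scores higher than every graph that is not an I-map.

In the setting of [9], both hold in the limit. Condition (T) is half of the standing assumption there that the tests are asymptotically correct. For Fisher's $z$-test at a fixed level, which [9] uses, it is automatic: there are finitely many hypotheses, and the statistic of each false one diverges almost surely. Some such condition is necessary, since a test that never rejects leaves the graph empty. Condition (S) is the first clause of the standard definition of a consistent score [2, 7], to which [9] refers.

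**Proposition 1.** *Let $\rho$ be a nonsingular Gaussian. IGES as described above, with or without SIN testing, always terminates, and it returns an I-map of $\rho$ on every sample that satisfies (T) and (S). Hence if, with probability 1, (T) and (S) hold for all large $m$, then, with probability 1, the output is an I-map for all large $m$.*

The proof rests on one lemma.

**Lemma 2.** *A DAG $H$ is an I-map of a nonsingular Gaussian $\rho$ if the following hold in $\rho$ for every node $X$:*

*(a) $X \perp\!\!\!\perp Y \mid MB_H(X)$ for each $Y\notin MB_H(X)\cup\{X\}$;*

*(b) $X \perp\!\!\!\perp Y \mid Pa_H(X)$ for each proper spouse $Y$ that is not a descendant of $X$.*

*Proof.* Number the nodes $X_1,\dots,X_n$ in topological order. For a joint value $x$, let $p_i$, $b_i$ and $e_i$ be its restrictions to the parents of $X_i$, the blanket of $X_i$, and the members of that blanket earlier than $X_i$. An earlier member of the blanket is a parent or a spouse as in (b). So (a), (b) and (F3) give

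$$\rho(x_i\mid x_{\ne i})=\rho(x_i\mid b_i),\qquad \rho(x_i\mid e_i)=\rho(x_i\mid p_i). \tag{1}$$

We show that $\rho(x_i\mid x_{<i})=\rho(x_i\mid p_i)$ for $i=n,\dots,1$. Suppose this holds for all larger indices, and write $\propto$ for equality up to a factor free of $x_i$. By (1) and the chain rule,

$$\rho(x_i\mid b_i)\;\propto\;\rho(x)\;\propto\;\rho(x_i\mid x_{<i})\prod_{j:\,X_i\to X_j}\rho(x_j\mid p_j).$$

The children of $X_i$ and their other parents lie in its blanket, so the product involves only $x_i$ and $b_i$. Dividing by the product and normalizing in $x_i$ shows that $\rho(x_i\mid x_{<i})$ is a function of $x_i$ and $b_i$. It involves no later variable, so it is a function of $x_i$ and $e_i$. It therefore equals $\rho(x_i\mid e_i)$, which is $\rho(x_i\mid p_i)$ by (1).

Thus $\rho(x)=\prod_i\rho(x_i\mid p_i)$, and (F2) applies. ∎

*Proof of Proposition 1.* Within a phase the number of edges changes strictly monotonically, so the algorithm terminates. Let $H$ be the DAG tested at the end of the last growth phase.

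Then $H$ covers all of $\mathcal D$. For suppose that it missed a dependency between $X$ and $Y$. These nodes would be nonadjacent, and we could join them in the direction of a topological order. The new edge covers the missed dependency and destroys no d-connection, so the phase would not have ended.

The hypotheses (a) and (b) for $H$ have been tested, and $H$ entails them by (F1). Since $H$ covers $\mathcal D$, none was rejected. By (T) they are true, so $H$ is an I-map by Lemma 2. Every later move raises the score, so by (S) it leads to another I-map. ∎

This completes the proof. As a by-product, the lemma gives the hard direction of [6, Th. 4.1].

**Corollary 3.** *Let $G$ and $H$ be DAGs on $\mathbf V$. Suppose that (i) every adjacency of $G$ is one of $H$; (ii) every unshielded collider of $G$ whose ends are nonadjacent in $H$ is a collider in $H$; and (iii) $G$ entails the statements (b) for $H$. Then $G$ entails every independence that $H$ entails.*

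*Proof.* Choose a Gaussian $\rho$ faithful to $G$; almost every choice of parameters gives one [10, Th. 3.2]. By (i) and (ii), $MB_G(X)\subseteq MB_H(X)$ for all $X$, so (a) holds. By (iii), so does (b). Now apply Lemma 2 and faithfulness. ∎

## 4 Evaluation of Other Readings

### 4.1 Variants That Remain Consistent

**Nonchildren in the completed pattern.** The completed pattern directs exactly those edges that have the same direction in all equivalent DAGs. Proposition 1 remains true if $NC(X)$ is read from this graph, with undirected neighbors counted as nonchildren.

To see this, fix a DAG $H$ with the final growth pattern and use the notation of Lemma 2. Now $NC(X_i)=N_i=Pa_H(X_i)\cup K_i$, where $K_i$ consists of the children of $X_i$ in $H$ whose edge to $X_i$ is undirected in the completed pattern.

Any other parent $W$ of a node in $K_i$ lies in $N_i$. It is adjacent to $X_i$, since otherwise there would be an unshielded collider. The completed pattern cannot contain $X_i\to W$, since it has no partially directed cycle [1]. So $\{X_1,\dots,X_i\}\cup K_i$ is an ancestral set, and within it the blanket of $X_i$ is $N_i$. Hence $H$ entails $X_i \perp\!\!\!\perp Y\mid N_i$ for each earlier proper spouse $Y$. As before, these tested hypotheses are true.

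In the induction step, the blanket hypotheses still give $\rho(x_i\mid x_{<i})=\rho(x_i\mid e_i)$. Integrating out the later nodes outside $K_i$, from last to first, gives

$$\rho(x_i\mid x_{<i},k_i)\;\propto\;\rho(x_i\mid e_i)\prod_{X_j\in K_i}\rho(x_j\mid p_j).$$

The product involves only $x_i,p_i,k_i$. So the left side equals $\rho(x_i\mid e_i,k_i)$, which is $\rho(x_i\mid p_i,k_i)$ by the spousal hypotheses and (F3). Dividing and normalizing shows that $\rho(x_i\mid e_i)$ is a function of $x_i,p_i,k_i$. It does not involve $k_i$, so it equals $\rho(x_i\mid p_i)$, as required.

**No test directly after pruning.** The pseudocode in [9], unlike the text, shows no test of the pruned pattern before the next move. This makes no difference in the limit if the target is faithful to a DAG, the tests are correct, and the score is consistent and decomposable. Every I-map then covers the cache, so the shrink phase is that of GES. Under these assumptions that phase leads from an I-map to the target pattern [2, Lm. 10], from which nothing is pruned. Proposition 1 does not use this cited result.

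### 4.2 Variants That Are Not Consistent

**Other conditioning sets.** The spousal test for $(X,Y)$ might instead condition on one of the following sets.

- **(A)** The set $NC(X,Y)$ of nodes adjacent to $X$ or $Y$ that are children of neither.
- **(B)** The set $NC(X)$ read from the uncompleted pattern, in which only unshielded colliders are directed.

**Proposition 4.** *Under either (A) or (B), there is a faithful linear Gaussian target on six variables for which IGES with BIC and error-free tests, with or without SIN testing, almost surely fails to return an I-map for all large $m$.*

*Proof.* Let $G$ have unit error variances and the following coefficients, with $t>0$ small.

| $Y\to Z$ | $X\to Z$ | $Z\to C$ | $Y\to C$ | $U\to W$ | $X\to W$ | $W\to Y$ | $U\to Y$ | $X\to Y$ |
|---|---|---|---|---|---|---|---|---|
| $8t$ | $7t$ | $6t$ | $5t$ | $4t$ | $3t$ | $2t$ | $t$ | $t^3$ |

In terms of the covariances $\sigma$, the partial correlations are

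$$r(P,Q\mid\mathbf S)=\sigma_{PQ}-\sum_{R\in\mathbf S}\sigma_{PR}\sigma_{RQ}+O(t^3). \tag{2}$$

Up to $O(t^2)$, this is the coefficient joining $P$ and $Q$, or zero if there is none. Adding $P\to Q$ changes BIC by $-\frac m2\ln(1-\hat r^2)-\frac12\ln m$, where $\hat r$ is the sample version of $r(P,Q\mid Pa(Q))$. So for large $m$, growth chooses an allowed addition with the largest $|r|$.

We claim that it adds the first eight edges in the order listed. It suffices to check that each adjacency is allowed in its turn and receives the stated direction. Take $(A,M,D)=(Y,Z,C)$ for moves 1–4 and $(A,M,D)=(U,W,Y)$ for moves 5–8. The first three moves in each group cover a previously uncovered marginal dependency, so they are allowed.

1. The isolated nodes $A$ and $M$ are joined. Now $MB(A)=\{M\}$, so the dependency of $A$ and $D$ given $M$ is cached.

2. The nodes $X$ and $M$ are joined. The collider $X\to M\leftarrow A$ is scored by $r(X,M\mid A)$, and the alternatives by $r(X,M)$. Since
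$$(1-r^2(X,M))(1-r^2(X,A\mid M))=(1-r^2(X,A))(1-r^2(X,M\mid A)),$$
the collider wins if $|r(X,A\mid M)|>|r(X,A)|$. Up to $O(t^3)$, these two values are $50t^2$ and $6t^2$ in the first group, and $12t^2$ and $0$ in the second.

3. The nodes $M$ and $D$ are joined. The current pattern has a unique DAG, in which $D$ has no parents. By (2), $r(M,D)-r(M,D\mid X,A)$ is $40t^2+O(t^3)$ in the first group and $4t^2+O(t^3)$ in the second. Both correlations are positive, so $M\to D$ wins.

4. Joining $A$ and $D$ covers the dependency cached in step 1, which is still uncovered. Acyclicity forces $A\to D$.

The search has now reached the graph $H$ obtained from $G$ by deleting $X\to Y$. Recall that d-separation is separation in the moral graph of the smallest ancestral set containing the variables involved [4]. The graphs $G$ and $H$ have the same ancestral sets. Their moral graphs differ only on $\{X,U,W,Y\}$, where that of $G$ is complete and that of $H$ lacks just $X-Y$. So the only statement between two nodes that $H$ entails and $G$ does not is

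$$X \perp\!\!\!\perp Y\mid\{U,W\}. \tag{3}$$

It is false in $\rho$ because $t^3\neq0$.

But (3) is never tested. The blankets of $X$ and $Y$ contain $Z$ whenever they are nonempty. The node $W$ is adjacent to neither $X$ nor $Y$ before move 6, and from then on it is a child of $X$ in an unshielded collider. So $W$ never belongs to $NC(X,Y)$ or $NC(X)$. Under (B), the set $NC(Y)$ contains $C$ from move 4 on, because $Y\to C$ lies in no unshielded collider.

Hence $H$ covers the cache and growth stops. All partial correlations between adjacent nodes of $H$ are nonzero, so neither shrinking nor pruning removes an edge. The output is the pattern of $H$, which is not an I-map. Finally, the finitely many strict inequalities used above survive a small change of the parameters, so the target can be taken faithful to $G$ [10, Th. 3.2]. ∎

The test of Section 3.1 does catch (3), since $Pa_H(Y)=\{U,W\}$.

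**A weaker condition on the score.** While citing the standard definition, [9] paraphrases consistency as saying that all score maximizers are I-maps of the target. This property cannot replace (S), even for a decomposable score.

Take a target on $A,B,C,D$ in which $D$ is independent of the rest and there are no independencies among $A,B,C$. Let $[\mathbf S]$ be 1 if some member of $\mathbf S$ has all the others as parents, and 0 otherwise. The score

$$[BC]-2[ABC]+10\,\big([ABD]+[ACD]-[BD]-[CD]\big)$$

is decomposable and depends only on the pattern. Its unique maximizing pattern has the edges $B\to A$, $C\to A$, $D\to A$ and $B-C$, and is an I-map.

Run IGES with error-free tests and without SIN testing, and test DAGs in which $A$ is childless. Growth never attaches $D$, since that would cover nothing new. It adds $B-C$ first, then attaches $A$ without forming a collider, and ends at the triangle on $A,B,C$, with score $-1$. The hypothesis $B \perp\!\!\!\perp C\mid A$ is never tested, so the chain $B-A-C$, with score $0$, covers the cache. The shrink phase therefore deletes an edge, and the output is not an I-map.

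## 5 Conclusion and Future Work

For a nonsingular Gaussian target, the blanket and spousal independencies of Lemma 2 imply that the target factorizes according to the graph. Once the test rejects all false hypotheses, the growth phase of IGES can stop only where these independencies hold. The score is needed only to keep the shrink phase among I-maps.

Lemma 2 uses Gaussianity only through positivity and composition, so the same argument applies to positive discrete distributions that satisfy composition. A question for further study is whether a smaller family of spousal tests suffices. Proposition 4 shows that their conditioning sets must be chosen with care.

## References

[1] S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25:505–541, 1997.

[2] D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3:507–554, 2002.

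[3] D. M. Chickering and C. Meek. Finding optimal Bayesian networks. In *UAI*, 2002. arXiv:1301.0561.

[4] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[5] D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. In *NIPS*, pages 505–511, 2000.

[6] P. Nandy, A. Hauser, and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics*, 46(6A):3151–3183, 2018. Theorem numbering as in arXiv:1507.02608.

[7] R. E. Neapolitan. *Learning Bayesian Networks*. Pearson Education, 2004.

[8] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[9] O. Schulte, G. Frigo, and R. Greiner. A hybrid method for learning edge-minimal Gaussian I-maps. Manuscript.

[10] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[11] N. Wermuth. Linear recursive equations, covariance selection, and path analysis. *Journal of the American Statistical Association*, 75:963–972, 1980.
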